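# On the uniqueness and stability of sparse codes when sparsity and dictionary size are overestimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned sparse code is rarely as sparse as the code that generated the data, and its dictionary rarely has the right size. We determine how much of the generating code it must still contain, with no condition on the learned dictionary except its size. We assume well-spread random supports, continuously distributed coefficients, polynomially small noise, and support sizes at most a small power of the number $m$ of atoms. Suppose the generating dictionary is Gaussian or has well-conditioned independent columns, and the learned one has at most $m^{1+c}$ columns for a small $c>0$. Then a code with $\bar k$ active units reproduces, on average and up to a small fraction of $\bar k$, at least $2k-\bar k$ of the $k$ active coefficients on units with fixed meanings. Under a spark-type condition alone (with bounded codes if there is noise), the loss remains essentially linear in $\bar k-k$ for $m^\beta$ columns, $\beta<2$. The limits $2k$ and $m^2$ are both sharp.

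Sparse coding, dictionary learning, identifiability, overparameterization, locally decodable codes

Sparse coding is used to infer the hidden causes of signals, from natural images (1) to the activity of neural networks (2). Such inferences rest on uniqueness theorems (3, 4). Garfinkle and Hillar (5) proved one that tolerates noise and needs no spark condition on the learned dictionary. It does require the learned codes to be as sparse as the true ones, or to minimize the $\ell_0$ norm exactly. For $k\ge2$, it also requires the number of atoms to be overestimated by less than a factor of two.

In practice the sparsity is unknown, exact minimization is NP-hard (6), and a wrong sparsity level has been observed to corrupt learned features (7). Oversized dictionaries have been analyzed at the correct sparsity (8), and other guarantees impose a restricted isometry property on the learned model (9). The closest result on unequal sparsities is due to Peng, Kleinberg and Garg (10). They show that a competing dictionary with a lower restricted isometry property cannot be smaller than the true one unless its sparsity is at least twice as large. Without such a property, the map from true codes to learned codes can change from one support to the next, and it is unclear whether a learned unit means anything fixed.

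Here we prove that it usually does. For the dictionaries of Thm. 1, each surplus active unit costs essentially at most one true coefficient. Units remain tuned to individual sources even when the sparsity is too large by any constant factor. Under a spark-type condition alone, each surplus unit costs a bounded number of coefficients, up to nearly quadratic dictionary size (Thm. 2). These results concern most coefficients of random signals for large $m$, so they complement the worst-case theorem of (5) rather than contain it.

To state the problem, let $\mathbf A\in\mathbb R^{n\times m}$ have unit columns $\mathbf A_j$, the *atoms*. Let $\mathbf x\in\mathbb R^m$ be a random vector with support $S$, whose elements we call *active sources*. We assume throughout that $|S|\le s$ and

$$\Pr(J\subseteq S)\le\kappa^{-|J|}\quad\text{for all }J\subseteq[m].\tag{1}$$

We also assume that, given $S$ and any subset of the nonzero coefficients, the remaining ones have a joint density bounded by 1. For example, $S$ may be a uniform $k$-subset, with $\kappa=m/k$, carrying independent standard Gaussian coefficients. In general we put $k=\mathbb E|S|$.

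**Problem 1.** *Find a matrix $\mathbf B$ with $\bar m$ unit columns and a random vector $\bar{\mathbf x}$, with support $T$ of size at most $s$, such that almost surely*

$$\|\mathbf{Ax}-\mathbf B\bar{\mathbf x}\|_2\le\varepsilon.\tag{2}$$

We call the indices $\ell\in[\bar m]$ *units* and put $\bar k=\mathbb E|T|$. The code $\bar{\mathbf x}$ may depend arbitrarily on $\mathbf x$, on adversarial noise, and on further randomness.

**Definition 1.** *A **labeling** gives each unit $\ell$ a source $\phi(\ell)$ and a scalar $d_\ell$, neither depending on the signal. An active source $j$ is **$\rho$-copied** if some $\ell\in T$ has*

$$\phi(\ell)=j\quad\text{and}\quad|x_j-d_\ell\bar x_\ell|\le\rho(1+|x_j|).$$

*We write $\operatorname{Loss}(\rho)$ for the infimum, over labelings, of the expected number of active sources that are not $\rho$-copied. A unit $\ell$ is **$\lambda$-tuned** to $j$ if $\Pr(\ell\in T\mid j\in S)$ and $\Pr(j\in S\mid\ell\in T)$ are both at least $\lambda$.*

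We ask about coefficients because the atoms are already lost at $\bar k=k+1$. For any vector $\mathbf t$,

$$\mathbf{Ax}=\sum_{j\in S}x_j(\mathbf A_j+\mathbf t)-\Big(\sum_{j\in S}x_j\Big)\mathbf t.\tag{3}$$

> **Significance Statement.** Units of a learned sparse code are routinely interpreted as causes of the data, although the code is never known to be optimal. For a broad model of sparse random signals, we show that any accurate and nearly sparsest code of moderate size supports this interpretation for most activations, whatever algorithm produced it.

Sec. 1 states the results, Sec. 2 proves the two theorems, and Sec. 3 discusses them. The remaining proofs are in Sec. 4.

## 1. Results

Our hypothesis on $\mathbf A$ says that a few extra vectors cannot make many atoms redundant.

**Definition 2.** *Fix $\gamma\in(0,1)$ and $\Gamma\ge1$. A finite set $R\subset\mathbb R^n$ **reaches** $j$ if $\mathbf A_j$ is within $\gamma$ of the span of at most $5s$ vectors from $R\cup\{\mathbf A_i:i\ne j\}$. Let $Z(R)$ be the set of sources that $R$ reaches. We call $\mathbf A$ **irreducible up to size $r$** if $|Z(R)|\le\Gamma|R|$ whenever $|R|\le r$.*

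The case $R=\emptyset$ is a quantitative spark condition. The general case is related to the outer dimension studied in (11).

**Proposition 1.**

*(i) Let $r\ge1$. If $\|\mathbf{Au}\|_2\ge\alpha\|\mathbf u\|_2$ for all $(5s+1)(r+1)$-sparse $\mathbf u$, with $\alpha>0$, then $\mathbf A$ is irreducible up to size $r$ with $\Gamma=11s$ and $\gamma=\alpha/(2\sqrt r)$.*

*(ii) Let $10s\le n\le m$, and let the atoms be independent normalized Gaussian vectors. With probability $1-o(1)$, $\mathbf A$ is irreducible up to size $m$ with $\Gamma=O(s^2)$ and $\gamma=m^{-6}$.*

In particular, dictionaries with independent columns are irreducible up to size $m$. Independence of every $18s^2$ atoms gives irreducibility up to size $2s$.

Fix $\delta\in(0,1)$. Noise enters through the quantity

$$\eta:=2\varepsilon\,m\,\bar m^{1/\delta}.\tag{4}$$

Terms written $o(1)$ vanish as $m\to\infty$, at rates depending only on $\delta$ and, in Thm. 2, on $\beta$. Our main result is the following.

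**Theorem 1.** *There is $c=c(\delta)>0$ with the following property. Suppose that $\mathbf A$ is irreducible up to size $m$, that $s$, $\Gamma$, $m/\kappa$ and $\bar m/m$ are at most $m^c$, and that $\rho:=2\eta/\gamma\le1$. Then every solution to Prob. 1 satisfies:*

*(a) $\operatorname{Loss}(\rho)\le\bar k-k+3\delta\bar k+o(1)$.*

*(b) The expected number of active sources to which no active unit is $m^{-\delta}$-tuned is at most $2\delta\bar k+o(1)$.*

Thus about $2k-\bar k$ coefficients, at least, are copied. The error $\rho$ is linear in the noise, and its constant is polynomial in $m$ and $1/\gamma$, of degree independent of $k$. Part (b) is informative for every fixed ratio $\bar k/k$, once $\delta$ is chosen small enough.

The next theorem needs much less of $\mathbf A$ and allows a much larger $\mathbf B$.

**Theorem 2.** *Fix $\beta\in[1,2)$ and let $c=(2-\beta)/50$. Suppose that $\mathbf A$ is irreducible up to size $2s$, that $s$, $\Gamma$ and $m/\kappa$ are at most $m^c$, and that $\bar m\le m^\beta$. Consider a solution to Prob. 1 with $\|\bar{\mathbf x}\|_1\le\Lambda$, where $\Lambda\ge1$. If $\rho:=24s^2\Lambda\eta/\gamma^2\le1$, then*

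$$\operatorname{Loss}(\rho)\le\frac{5\beta}{2-\beta}\,(\bar k-k+\delta\bar k)+4\rho k+o(1).\tag{5}$$

*When $\varepsilon=0$, this holds with $\rho=0$ and no bound on $\bar{\mathbf x}$.*

The expected number of activations that are not copies is at most $\bar k-k$ plus the loss. So when $\bar k/k$ is near 1 and $\rho$ is small, both theorems also say that most activations are copies.

Neither theorem can be extended much.

**Proposition 2.** *Let $\mathbf A$ be the identity, $S$ a uniform $k$-subset with $k$ fixed, the coefficients independent and uniform on $[1,2]$, and $\varepsilon=0$. Prob. 1 has solutions with the following parameters.*

*(i) For every even $e\le k$: $\bar m=4m$, $\bar k=k+e$ and $\operatorname{Loss}(0)=e$.*

*(ii) For even $k$: $\bar m\le m^2$, $\bar k=k$ and $\operatorname{Loss}(0)=k$.*

*(iii) For $2\le k<1/(2-\beta)$ and large $m$: $\bar m\le m^\beta$, $\bar k=k+1$ and $\operatorname{Loss}(0)\ge k/2-o(1)$.*

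By (i), the term $\bar k-k$ in Thm. 1 is optimal, and everything can be lost at $\bar k=2k$. By (ii), Thm. 2 fails at $\beta=2$. By (iii), its constant must grow like $1/(2-\beta)$.

Finally, Thm. 1 applies to approximate solutions of the $\ell_0$ problem in (5), computed from polynomially many samples.

**Corollary 1.** *Assume the hypotheses of Thm. 1, with $\bar m\le m^{1+c}/2$. Draw $N\ge n\bar ms^3\ln^2(mn)$ independent copies of $\mathbf z=\mathbf{Ax}+\mathbf n$, where $\|\mathbf n\|_2\le\varepsilon/2$. With probability $1-o(1)$, the following holds for every $\mathbf B$ that fits all samples within $\varepsilon/2$ by $s$-sparse codes of average support size $\bar k$. Encode a fresh signal by a sparsest such fit, or by zero if there is none. This code satisfies (a) and (b).*

## 2. Proofs of Theorems 1 and 2

Both proofs start from two lemmas, proved in the Appendix. The first turns a noisy fit of one signal into a statement about subspaces.

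**Lemma 1.** *There is a random set $M\subseteq S$, with $\mathbb E|M|\le\delta\bar k+3s/m$, such that every $\mathbf A_j$ with $j\in S$ is within $\eta$ of $\operatorname{Span}\{\mathbf B_T,\mathbf A_M\}$.*

The second is a weighted form of the density-restoring partition of (12); see also (13). We write $\operatorname{Ent}$ for entropy in nats.

**Lemma 2.** *Let $U$ be a random subset of a finite set whose elements have weights $w(u)\in(0,1]$. Put $w(J)=\prod_{u\in J}w(u)$ and $\pi(J)=\Pr(J\subseteq U)$. For every finitely valued random variable $H$, there is a finitely valued random variable $h$ that determines $H$ and a set $K\subseteq U$, such that*

$$\Pr(J\subseteq U\setminus K\mid h)\le w(J)\ \text{ for all }J,\qquad\mathbb E\ln\frac{w(K)}{\pi(K)}\le\operatorname{Ent}(H)+1.$$

We call $h$ the *context*. From now on we identify a set of units with its set of columns.

The plan for Thm. 1 is to divide the active units among the active sources. Almost every source will own at least one unit, and a source that owns exactly one will be copied by it. Set

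$$\theta=\frac\delta{50},\quad Q=\lceil4/\theta\rceil,\quad c=\frac\theta{20Q},\quad\Delta=m^{0.9},\quad p=m^{-5c},\quad\nu=\lceil m^{0.3}\rceil.$$

Append the atoms to $\mathbf B$ as $m$ *extra units* with zero activation. Let $T^+$ consist of $T$ and the extra units indexed by $M$. There are now at most $2m^{1+c}$ units, and $|T^+|\le2s$.

Apply Lem. 2 to $U=S\sqcup T^+$ with $H$ constant, using weight $1/\Delta$ on sources and $m^{-\theta}$ on units. Write $K=C\sqcup K'$ and $S^\circ=S\setminus C$. Then

$$\Pr(J\subseteq S^\circ\mid h)\le\Delta^{-|J|},\qquad\Pr(J\subseteq T^+\setminus K'\mid h)\le m^{-\theta|J|}.\tag{6}$$

Since $\pi(K)\le\kappa^{-|C|}$, the lemma also gives $(0.1-c)\,\mathbb E|C|\le\theta\,\mathbb E|T^+|+1/\ln m$. Hence

$$\mathbb E|C|\le21\theta\bar k+o(1).\tag{7}$$

A *background* assigns to each context a set of units $W(h)=R\cup W_0(h)$ that contains $K'$. Here $R$ does not depend on $h$, and we require $|R|=O(m^{1-4c})$ and $|W_0(h)|=O(m^{1/2})$. For example, $K'$ is a background. We construct only three more, so the implied constants are absolute.

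**Lemma 3.** *Every background satisfies $\mathbb E|S^\circ\cap Z(W(h))|=o(1)$.*

*Proof.* Draw independent contexts $h_1,\dots,h_\nu$. The set $\bigcup_iW(h_i)$ has size $O(m^{1-4c})$, so it reaches $O(m^{1-3c})$ sources. If $\Pr(j\in Z(W(h)))\ge1/\nu$, then it reaches $j$ with probability at least $1/2$. There are therefore $O(m^{1-3c})$ such sources $j$, and by Eq. (1) they contribute $O(m^{-2c})$ to the expectation. By Eq. (6), the other sources contribute at most $m/(\nu\Delta)\le m^{-0.2}$. ∎

The next lemma shows that, up to a background, each source needs only a few units from a short list. Its count of minimal fragments is borrowed from Park and Pham (14), who build on (15).

**Lemma 4.** *Let $W$ be a background. For each $j\in[m]$, let $\mathcal F_j$ be a family of sets of at most $4s$ units. Then there are a background $W'\supseteq W$ and sets of units $L(h,j)$, called lists, with these properties.*

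1. *For each $h$, every list has at most $m^\theta$ units, and every unit is in at most $m^{0.6}$ lists.*
2. *Apart from exceptional sources of expected number $o(1)$, every $j\in S$ satisfies the following. Whenever $T'\subseteq T^+$ and $T'\cup W(h)$ contains a member of $\mathcal F_j$, so does $J\cup W'(h)$ for some $J\subseteq T'\cap L(h,j)$ with $|J|\le Q$.*

*Proof.* Let $R$ contain each unit independently with probability $p$. A *fragment* for $(h,j)$ is an inclusion-minimal set $J$ such that $J\cup R\cup W(h)$ contains a member of $\mathcal F_j$. A fragment is disjoint from $R\cup W(h)$.

We claim that, for fixed $(h,j)$, the expected number of fragments of size $t$ is at most $(4s/p)^t$. Send each pair $(R,J)$, where $J$ is such a fragment, to $R^+=R\cup J$. The probability of drawing $R$ is at most $p^{-t}$ times that of drawing $R^+$. Given $R^+$, fix a member $F\in\mathcal F_j$ inside $R^+\cup W(h)$. Minimality forces $J\subseteq F$, so at most $(4s)^t$ pairs are sent to $R^+$. This proves the claim. For large $m$ we have $4s/p\le m^{7c}$.

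Fragments avoid $K'$. By Eq. (6), the probability that $T^+$ contains a fragment of size greater than $Q$, for some $j$, is at most

$$m\sum_{t>Q}m^{(7c-\theta)t}=O(1/m).$$

Let $L_0(h,j)$ be the union of the fragments of size at most $Q$. Its expected size is $O(m^{7cQ})=O(m^{\theta/2})$. Call $j\in S$ exceptional if $|L_0(h,j)|>m^\theta$, or if $T^+$ contains one of its fragments of size greater than $Q$. The expected number of exceptional sources is $O(sm^{-\theta/2})=o(1)$. By Markov's inequality, we can fix $R$ of size $O(m^{1-4c})$ for which this remains true.

Replace each list larger than $m^\theta$ by the empty set. For each $h$, at most $m^{0.4+\theta}\le m^{1/2}$ units are then in more than $m^{0.6}$ lists. Delete these units from the lists to obtain $L(h,j)$, and add them and $R$ to $W(h)$ to obtain $W'(h)$.

Any $T'$ as in property 2 contains a fragment. If $j$ is not exceptional, removing the deleted units from that fragment gives $J$. ∎

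*Proof of Thm. 1(a).* **First lists.** Let $\mathcal F_j$ consist of the sets of at most $2s$ units whose span comes within $\eta$ of $\mathbf A_j$. By Lem. 1, $T^+\in\mathcal F_j$ for all $j\in S$. Apply Lem. 4 to these families and the background $K'$, obtaining $W_1$ and lists $L_1$.

**The labeling.** Call $(\ell,j,g)$ a *relation over* a set $W$ if $\mathbf A_j-g\mathbf B_\ell$ is within $\eta$ of the span of at most $2s$ units of $W$. For two relations $(\ell,j,g)$ and $(\ell,j',g')$ over $W$,

$$j\ne j'\ \text{ and }\ |g|\le|g'|\quad\Longrightarrow\quad j\in Z(W).\tag{8}$$

This is immediate if $g=0$. Otherwise, $\mathbf A_j-(g/g')\mathbf A_{j'}$ is within $2\eta\le\gamma$ of the span of at most $4s$ units of $W$.

For each $h$ and $\ell$, choose a relation $(\ell,j_h(\ell),g_h(\ell))$ over $W_1(h)$ whose source lies outside $Z(W_1(h))$, if there is one. Then $g_h(\ell)\ne0$, and by Eq. (8) all such relations have the same source. If there is none, put $g_h(\ell)=0$.

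Draw independent contexts $h_1,\dots,h_\nu$. For each $\ell$, choose $i$ to maximize $|g_{h_i}(\ell)|$, and set

$$g_\ell^*=g_{h_i}(\ell),\qquad\phi(\ell)=j_{h_i}(\ell),\qquad d_\ell=1/g_\ell^*.$$

Label $\ell$ arbitrarily if $g^*_\ell=0$. By symmetry, a fresh context has $|g_h(\ell)|>|g_\ell^*|$ with probability at most $1/\nu$. By Eq. (6), we can therefore fix the $h_i$ so that

$$\mathbb E\,\#\{\ell:|g_h(\ell)|>|g^*_\ell|,\ j_h(\ell)\in S^\circ\}\le\frac{2m^{1+c}}{\nu\Delta}=o(1).\tag{9}$$

Let $W_2(h)=W_1(h)\cup\bigcup_iW_1(h_i)$. This is a background.

**Second lists.** Let $\mathcal F_j'$ consist of the sets of at most $4s$ units that reach $j$. Apply Lem. 4 to these families and $W_2$, obtaining $W_3$ and lists $L_2$. Put $L=L_1\cup L_2$.

Call $j\in S^\circ$ *typical* if all of the following hold:

- $j$ is exceptional in neither application of Lem. 4;
- $j\notin Z(W_3(h))$;
- $j$ is not $j_h(\ell)$ for any $\ell$ counted in Eq. (9);
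- $L(h,j)$ is disjoint from $L(h,j')$ for every other $j'\in S^\circ$.

For each $h$, at most $4m^{1.6+\theta}$ pairs of sources have intersecting lists. By Eq. (6), $S^\circ$ contains such a pair with probability at most $4m^{\theta-0.2}=o(1/s)$. Combining this with Lems. 3 and 4 and Eqs. (7) and (9), the number $a$ of active sources that are not typical satisfies

$$\mathbb Ea\le21\theta\bar k+o(1).\tag{10}$$

Say that a typical $j$ *owns* the units of $T^+\cap L(h,j)$. No unit has two owners. Lem. 4 gives a set $J(j)$ of at most $Q$ units owned by $j$ such that $J(j)\cup W_1(h)$ contains a member of $\mathcal F_j$. The set $J(j)$ is nonempty, because $W_1(h)$ does not reach $j$.

**Sources that own one unit.** Suppose that $j$ owns only $\ell$, and that $\ell$ is not an extra unit. Then $J(j)=\{\ell\}$, so some $(\ell,j,g)$ is a relation over $W_1(h)$. Thus $j_h(\ell)=j$ and $0<|g_h(\ell)|\le|g_\ell^*|$. Applying Eq. (8) over $W_2(h)$ gives $\phi(\ell)=j$. Hence $(\ell,j,g_\ell^*)$ is a relation over $W_2(h)$, using some set $F$ of at most $2s$ units.

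Substituting this relation into Eq. (2) yields

$$|x_j-d_\ell\bar x_\ell|\cdot\operatorname{dist}\big(\mathbf A_j,\ \operatorname{Span}\{\mathbf B_{T\setminus\ell},\mathbf B_F,\mathbf A_{S\setminus j}\}\big)\le\varepsilon+\eta|d_\ell\bar x_\ell|.$$

If the distance were at most $\gamma$, then $(T\setminus\ell)\cup F$ would belong to $\mathcal F_j'$. Since $W_3(h)$ does not reach $j$, Lem. 4 would then give a unit of $T\setminus\ell$ owned by $j$, a contradiction. So the distance exceeds $\gamma$. Using $\varepsilon\le\eta\le\gamma/2$ and $|d_\ell\bar x_\ell|\le|x_j|+|x_j-d_\ell\bar x_\ell|$, we obtain

$$|x_j-d_\ell\bar x_\ell|\le\frac{2\eta}\gamma(1+|x_j|).$$

That is, $j$ is $\rho$-copied.

**Counting.** Each of the $|S|-a$ typical sources owns a unit, so at most $|T^+|-|S|+a$ of them own more than one. At most $|M|$ own an extra unit. The number of uncopied sources is therefore at most $|T|-|S|+2a+2|M|$. Part (a) now follows from Eq. (10) and Lem. 1. ∎

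*Proof of Thm. 1(b).* We adapt the sampling argument of Katz and Trevisan (16). Here "tuned" means $m^{-\delta}$-tuned, defined through $T^+$ for extra units.

Let $R_0$ be the set of units with $\Pr(\ell\in T^+)>m^{\theta-1}$. Then $|R_0|\le2sm^{1-\theta}=O(m^{1-4c})$. Since $\Pr(j\in S)\le m^{\theta-1}$, a unit $\ell\notin R_0$ that is not tuned to $j$ satisfies

$$\Pr(\ell\in T^+,\ j\in S)\le m^{\theta-1-\delta}\le m^{-1-2\theta}.\tag{11}$$

A *witness* for $(h,j)$ is a set $J$ of at most $Q$ units, none tuned to $j$, such that $J\cup W_1(h)$ reaches $j$. Let $E_j$ be the event that $j\in S^\circ$ and $T^+$ contains a witness for $(h,j)$.

Suppose that $\Pr(E_j)\ge m^{-1-\theta}$. Let $X$ be any set of at most $m^\theta/2$ units that are outside $R_0$ and not tuned to $j$. By Eq. (11), $E_j$ occurs with $T^+\cap X=\emptyset$ with probability at least $m^{-1-\theta}/2$. Since $\Pr(j\in S^\circ\mid h)\le1/\Delta$, a random context has a witness avoiding $X$ with probability at least $m^{-0.1-\theta}/2$.

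Now draw $\nu$ new contexts in turn, taking $X$ to be the part outside $R_0$ of the witnesses collected so far. With probability $1-o(1)$, we collect $\lfloor m^\theta/(2Q)\rfloor$ witnesses that are disjoint outside $R_0$. Let $R$ contain each unit independently with probability $p$. Since $p^Q=m^{-\theta/4}$, the set $R\cup R_0$ contains one of these witnesses with probability $1-o(1)$.

So the union of $R$, $R_0$ and the $\nu$ sampled sets $W_1(h)$ reaches $j$ with probability at least $1/2$. Its distribution does not depend on $j$, and its expected size is $O(m^{1-4c})$. By irreducibility, only $O(m^{1-3c})$ sources have $\Pr(E_j)\ge m^{-1-\theta}$. Hence

$$\sum_j\Pr(E_j)\le O(m^{-2c})+m^{-\theta}=o(1).$$

If $j$ is typical and $E_j$ fails, then $J(j)$ contains a unit tuned to $j$. That unit is extra for at most $|M|$ sources. The expected number of remaining active sources is at most $\mathbb Ea+\mathbb E|M|+o(1)\le2\delta\bar k+o(1)$. ∎

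For Thm. 2 we may use irreducibility only for small sets, so large backgrounds are unavailable. We instead compare two independent signals that share a unit. No extra units are appended, and $h$, $C$ and $\Delta$ are defined afresh.

*Proof of Thm. 2.* **Removing the surplus.** Let $V=\operatorname{Span}\{\mathbf B_T,\mathbf A_M\}$. For $j\in S$, let $\tilde{\mathbf A}_j$ be the projection of $\mathbf A_j$ onto $V$. Since $Z(\emptyset)=\emptyset$, every $\mathbf u$ supported in $S$ has $\|\mathbf{Au}\|_2\ge\gamma\|\mathbf u\|_1/s$. The assumption $\rho\le1$ gives $\eta\le\gamma/(2s)$, so

$$\|\tilde{\mathbf A}\mathbf u\|_2\ge\gamma\|\mathbf u\|_1/(2s).$$

The quotient $V/\operatorname{Span}\{\tilde{\mathbf A}_S\}$ therefore has dimension at most $D:=|T|+|M|-|S|$. It is spanned by the images of the active units. Choose $H\subseteq T$ whose images form a basis of maximal volume.

By Cramer's rule, each $\ell\in T$ has $\mathbf B_\ell=\tilde{\mathbf A}\mathbf u_\ell+\mathbf B_H\mathbf w_\ell$, with $\mathbf u_\ell$ supported in $S$ and $\|\mathbf w_\ell\|_\infty\le1$. For $\ell\in H$ we have $\mathbf u_\ell=0$. In all cases $\|\tilde{\mathbf A}\mathbf u_\ell\|_2\le2s$, so $\|\mathbf u_\ell\|_1\le4s^2/\gamma$. With $\tau=8s^2\eta/\gamma^2$, it follows that

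$$\operatorname{dist}(\mathbf B_\ell-\mathbf{Au}_\ell,\ \operatorname{Span}\{\mathbf B_H\})\le\gamma\tau/2.\tag{12}$$

Apply Lem. 2 to $U=S$ and this $H$, with all weights $1/\Delta$, where $\Delta=m^{\beta/2+4c}$. Write $C$ for $K$, and put $S^\circ=S\setminus C$.

The numbers $\bar m^{-|J|}$, for $J\subseteq[\bar m]$, sum to at most $\exp(1)$. Gibbs' inequality thus gives $\operatorname{Ent}(H)\le\mathbb E|H|\ln\bar m+1$. Also $\ln(\kappa/\Delta)\ge0.4(2-\beta)\ln m$. Therefore

$$2\,\mathbb E|C|\le\frac{5\beta}{2-\beta}\,\mathbb E|H|+o(1).\tag{13}$$

Let $\mathbf v_\ell$ be $\mathbf u_\ell$ with its entries in $C$ set to zero. Call $\ell\in T$ *visible* if $\|\mathbf v_\ell\|_\infty>\tau$.

**Comparing two signals.** Take an independent second signal, marked by primes. The set $Y=Z(H\cup H')\cup C\cup C'$ depends only on $(h,h')$, and $|Y|\le4s\Gamma$.

If $\ell\in T\cap T'$, then Eq. (12) puts $\mathbf A(\mathbf u_\ell-\mathbf u_\ell')$ within $\gamma\tau$ of $\operatorname{Span}\{\mathbf B_{H\cup H'}\}$. By Def. 2, the entries of $\mathbf v_\ell$ and $\mathbf v_\ell'$ outside $Y$ differ by at most $\tau$.

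Call $\ell$ a *conflict* if it is visible in both signals and $\|\mathbf v_\ell-\mathbf v'_\ell\|_\infty>\tau$. A conflict forces $S^\circ$ or $S'^\circ$ to meet $Y$. If only $S^\circ$ does, then $\mathbf v_\ell'$ has an entry of magnitude above $\tau$ outside $Y$. The same entry of $\mathbf v_\ell$ is then nonzero, so $S^\circ$ meets both $Y$ and $S'\setminus Y$.

Conditioning on $(h,h')$ and using Lem. 2, a conflict occurs with probability at most $(|Y|^2+2s|Y|)/\Delta^2$. The expected number of conflicts is thus at most $24s^3\Gamma^2/\Delta^2$.

**The labeling.** Let $p_\ell$ be the probability that $\ell$ is visible. Let $q_\ell$ be the probability that it is a conflict, given that it is visible in both signals. By averaging, there is a fixed vector $\mathbf v_\ell^*$ such that, given that $\ell$ is visible, $\|\mathbf v_\ell-\mathbf v_\ell^*\|_\infty>\tau$ with probability at most $q_\ell$. Call a visible unit *stray* when this happens. By Cauchy–Schwarz, the expected number of stray units is at most

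$$\sum_\ell p_\ell q_\ell\le\Big(\bar m\sum_\ell p_\ell^2q_\ell\Big)^{1/2}\le\frac{5s^{3/2}\Gamma\sqrt{\bar m}}\Delta\le5m^{-3c/2}.$$

Let $d_\ell$ be an entry of $\mathbf v_\ell^*$ of largest magnitude, and let $\phi(\ell)$ be its index. Call a signal *good* if:

- it has no stray unit;
- $S^\circ$ is disjoint from $Z(H)$;
- for each visible $\ell$, at most one entry of $\mathbf v_\ell^*$ exceeds $\tau$ in magnitude.

The second condition fails with probability at most $s\Gamma/\Delta$. If the first holds and the third fails at $\ell$, then $S$ contains a pair of sources fixed in advance by $\mathbf v^*_\ell$. This has total probability at most $\bar m/\kappa^2$. So a signal is good with probability $1-o(1/s)$.

Take a good signal and $j\in S^\circ$. By Eqs. (2) and (12), the vector $\mathbf A(\mathbf x-\sum_\ell\bar x_\ell\mathbf u_\ell)$ is within $\varepsilon+\gamma\tau\Lambda/2\le\gamma\tau\Lambda$ of $\operatorname{Span}\{\mathbf B_H\}$. Since $j\notin Z(H)$,

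$$\Big|x_j-\sum_{\ell\in T}\bar x_\ell(\mathbf v_\ell)_j\Big|\le\tau\Lambda.$$

Entrywise, $\mathbf v_\ell$ is within $2\tau$ of $d_\ell\mathbf e_{\phi(\ell)}$ if $\ell$ is visible, and within $\tau$ of zero otherwise. Hence

$$\Big|x_j-\sum_{\ell\text{ visible},\ \phi(\ell)=j}d_\ell\bar x_\ell\Big|\le3\tau\Lambda=\rho.\tag{14}$$

When $\varepsilon=0$ we have $\tau=0$, and these errors vanish whatever the size of $\bar{\mathbf x}$.

**Counting.** Let $n_0$, $n_1$ and $n_2$ count the $j\in S^\circ$ for which the sum in Eq. (14) has no terms, one term, and at least two terms. The sources counted by $n_1$ are $\rho$-copied. Units of $H$ are not visible, so

$$n_1+2n_2\le|T|-|H|,\qquad n_0+n_1+n_2=|S|-|C|.$$

The number of uncopied sources in a good signal is therefore at most

$$|C|+n_0+n_2\le2|C|+2n_0+(D-|H|).$$

Sources counted by $n_0$ have $|x_j|\le\rho$, and the expected number of such active sources is at most $2\rho k$. Signals that are not good contribute $o(1)$ to the loss. Finally, $D-|H|\ge0$ always, and $\mathbb ED\le\bar k-k+\delta\bar k+o(1)$. Together with Eq. (13), this gives Eq. (5). ∎

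## 3. Discussion

One aim of (5) was to explain why different learning methods arrive at similar representations. Uniqueness of the exact optimum explains this only if the methods find that optimum. In the model studied here, they need only fit the data accurately with nearly the right number of active units. Any two such codes of admissible size then report most of the same coefficients. By Eq. (3), their dictionaries can still look quite different. This suggests comparing learned codes by their activations as well as their columns.

The size restriction in Thm. 1(b) is tied to a problem in coding theory. A smooth $q$-query linear locally decodable code over $\mathbb R$ is a list of $\bar m$ vectors in $\mathbb R^m$ with the following property. Each $\mathbf e_j$ lies in the span of a random set of $q$ of them, in which every vector appears with probability $O(1/\bar m)$. For $k=1$, such a code solves Prob. 1 with $\bar k\le q$ and no tuned units.

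Thm. 1(b) thus contains a superlinear length bound of the kind proved in (16). It extends that bound to the joint decoding of $k$ symbols, with an exponent depending only on the number of queries per symbol. Proving (b) for every polynomial $\bar m$ would rule out such codes of polynomial length and constant $q$, which to our knowledge is open.

We have not optimized the exponents, and they are too weak to give numerical guarantees at practical sizes. Eq. (1) also excludes hierarchical sources, where one is active only together with another. We do not know whether the coefficient 1 in Thm. 1(a) holds under the weaker hypothesis of Thm. 2.

## 4. Appendix

*Proof of Lem. 1.* Scan $S$ in increasing order, starting from $M=\emptyset$. Add $j$ to $M$ whenever $\mathbf A_j$ is farther than $\eta$ from the current $\operatorname{Span}\{\mathbf B_T,\mathbf A_M\}$. The resulting set $M(S,T)$ has the required approximation property.

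Fix values of $S$ and $T$, and condition only on the support being $S$ and on the coefficients outside $M(S,T)$. Apply Gram–Schmidt to the atoms of $M$ modulo $\operatorname{Span}\{\mathbf B_T\}$. In the resulting $|M|$ directions, the coordinates of $\mathbf{Ax}$ are an affine function of $(x_j)_{j\in M}$. Its matrix is triangular, with diagonal entries above $\eta$.

If $\varepsilon>0$, the density bound now gives

$$\Pr\big(\operatorname{dist}(\mathbf{Ax},\operatorname{Span}\{\mathbf B_T\})\le\varepsilon\mid S\big)\le(2\varepsilon/\eta)^{|M|}.$$

When $|M|>\delta|T|$, this is at most $m^{-1}\bar m^{-|T|}$ by Eq. (4). Summing over $T$ shows that the actual supports satisfy $|M|>\delta|T|$ with probability at most $3/m$. If $\varepsilon=0$, the displayed probability is zero whenever $M\ne\emptyset$. ∎

*Proof of Lem. 2.* Let $E_0$ be the event that $H$ takes a given value. As long as $\Pr(E_i)>0$, choose an inclusion-maximal $K_i$ with $\Pr(K_i\subseteq U\mid E_i)\ge w(K_i)$. One exists because the empty set qualifies. Make $E_i\cap\{K_i\subseteq U\}$ one value of $h$, with $K=K_i$, and let $E_{i+1}$ be the rest of $E_i$. No set is chosen twice, so the process ends.

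Maximality gives the first inequality. For the second, $\pi(K_i)\ge\Pr(E_i)w(K_i)$, so $E_0$ contributes at most

$$\sum_i\big(\Pr(E_i)-\Pr(E_{i+1})\big)\ln\frac1{\Pr(E_i)}\le\int_0^{\Pr(E_0)}\ln\frac1t\,dt=\Pr(E_0)\Big(\ln\frac1{\Pr(E_0)}+1\Big).$$

Sum over the values of $H$. ∎

The next two proofs use the following bound (17): $P$ real polynomials of degree at most $d$ in $v$ variables realize at most $(O(Pd))^v$ sign patterns. A point $\mathbf z$ is within $\zeta$ of the span of an independent set $F$ exactly when $G(F,\mathbf z)\le\zeta^2G(F)$, where $G$ is the Gram determinant. Independence itself means $G(F)>0$. Both are sign conditions of degree at most $2|F|$ in the entries of $F$.

*Proof of Prop. 1.* Put $b=5s$. For each $j\in Z(R)$, fix a span that shows $j$ is reached, and draw an arrow from $j$ to each atom used in it. A digraph of outdegree at most $b$ is $(2b+1)$-colorable. So if $|Z(R)|>(2b+1)t$, there is a set $J\subseteq Z(R)$ of size $t+1$ whose chosen spans use no atom of $J$.

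(i) Suppose this happens with $t=|R|$. For $j\in J$, there is a $(b+1)$-sparse vector $\mathbf u^j$ that agrees with $\mathbf e_j$ on $J$ and has $\mathbf{Au}^j$ within $\gamma$ of $\operatorname{Span}R$. Since $|J|>|R|$, some unit vector $(\lambda_j)$ makes $\sum_j\lambda_j\mathbf{Au}^j$ orthogonal to $R$. The norm of this sum is at least $\alpha$ and at most $\gamma\sqrt{r+1}<\alpha$, a contradiction.

(ii) With probability $1-o(1)$, all Gaussian columns have norm at most $m$ before normalization. Let $\mathbf g_j$ be the first $2b$ coordinates of the $j$th one, and truncate the vectors of $R$ in the same way. If $R$ reaches $j$, then $\mathbf g_j$ is within $\zeta=m^{-5}$ of the corresponding truncated span.

Fix $r=|R|\le m$ and $J$, and condition on the $\mathbf g_i$ with $i\notin J$. Take a $\zeta$-net, of size $m^{O(b)}$, of the ball of radius $m$ in $\mathbb R^{2b}$. Consider the set of net points within $2\zeta$ of a span of at most $b$ vectors from $R\cup\{\mathbf g_i:i\notin J\}$. By the sign pattern bound, this set takes at most $m^{C_0b^2r}$ values as $R$ varies, for an absolute integer $C_0$.

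For each value, $\mathbf g_j$ is within $\zeta$ of the set with probability at most $(2m+1)^b(3\zeta)^b\le m^{-3b}$. These events are independent for $j\in J$. Take $|J|=C_0br+1$. A union bound over $J$ and over the values gives probability at most

$$m^{|J|+C_0b^2r-3b|J|}\le m^{-5}.$$

Summing over $r$ proves the claim with $\Gamma=(2b+1)C_0b$. ∎

*Proof of Cor. 1.* For $0\le i\le s$, let $D_i(\mathbf B)$ be the set of points within $\varepsilon/2$ of a span of at most $i$ columns of $\mathbf B$. By the sign pattern bound, these sets form a class of VC dimension $O(n\bar ms\ln(mn))$.

For a class of VC dimension $v$, the expected uniform deviation of empirical frequencies from probabilities is $O(\sqrt{v/N})$ (18). Here the deviation is therefore $o(1/s)$ with probability $1-o(1)$. In that case a fresh signal lies outside $D_s(\mathbf B)$ with probability $o(1/s)$, and

$$\sum_{i<s}\Pr(\mathbf z\notin D_i(\mathbf B))\le\bar k+o(1).$$

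Append $\mathbf A$ to $\mathbf B$, and encode the signals outside $D_s(\mathbf B)$ by $\mathbf x$ itself. This solves Prob. 1 with at most $m^{1+c}$ columns and mean support size at most $\bar k+o(1)$. Apply Thm. 1. Discarding the appended units affects $o(1)$ active sources in expectation. ∎

*Proof of Prop. 2.* Normalizing columns does not affect the loss. An activation that is a linear form involving two or more coefficients almost surely copies nothing.

(i) Fix generic vectors $\mathbf t,\mathbf t'$, and use the columns $\mathbf A_j$, $\mathbf A_j+\mathbf t$, $\mathbf A_j+\mathbf t'$ and $\mathbf A_j+2\mathbf t'$. Choose $e/2$ disjoint pairs $\{i,j\}$ in $S$. With $f=x_i+2x_j$ and $g=x_i+x_j$, encode each pair as

$$x_i\mathbf A_i+x_j\mathbf A_j=-f(\mathbf A_i+\mathbf t)+2g(\mathbf A_i+\mathbf t')+f(\mathbf A_j+\mathbf t)-g(\mathbf A_j+2\mathbf t').$$

Encode the other sources directly. Exactly the paired sources are lost.

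(ii) Use the columns $\mathbf A_i\pm\mathbf A_j$ for $i<j$, and pair all active sources. Every activation has the form $(x_i\pm x_j)/2$.

(iii) Take a random graph on $[m]$ with edge probability $q=m^{\beta-2}$. Since $mq^k$ is a positive power of $m$, Chernoff bounds give a graph in which every degree is $(1+o(1))mq$ and every $k$-set has $(1+o(1))mq^k$ common neighbors.

Use the atoms together with one column $\mathbf A_i+\mathbf A_j$ for each edge. This is at most $m^\beta$ columns. Given $S$, choose a uniformly random common neighbor $i$, and encode by Eq. (3) with $\mathbf t=\mathbf A_i$.

The unit $\mathbf A_i$ copies nothing. By the degree estimates, all ordered edges $(i,j)$ are used to carry $x_j$ with the same probability, up to a factor $1+o(1)$. A labeling names at most one endpoint of each edge, so at most $k/2+o(1)$ sources are copied on average. ∎
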